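# HOW SCALAR CAN DROPOUT BE? SHARP WIDTH LIMITS FOR NORMALIZED LAYERS WITHOUT A BYPASS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dropout placed before normalization and a linear head can act almost as a scalar rescaling. Replicating units preserves predictions and makes the squared error of this description decay like $1/n$ in the width $n$. We determine the best that any prediction-preserving layer can do as the width grows. We assume independent Bernoulli masks, a fixed keep probability, and no bypass around the dropout. We allow arbitrary encoders and measure the angular error, which no scalar can remove. For every distribution of output directions in $\mathbb R^m$, $n$ times the optimal error converges to a limit given by a variational formula. This limit vanishes exactly when the distribution is carried by a set of zero Riesz 2-capacity. In that case a normalized embedding beats the replication rate, and otherwise no layer does. For uniform directions and mask variance $\rho$, the optimal error is asymptotic to $\rho(m-3)/(n+\rho(m-3))$, uniformly in $4\le m\le n$. For Ahlfors regular distributions of dimension $d$, its order is $n^{-2/d}$, $1/(n\log n)$, or $1/n$ according as $d<2$, $d=2$, or $d>2$.

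## 1 INTRODUCTION

A dropout mask changes both the length and the direction of a network's output. A scalar can account for the first change but not for the second. We ask how small the change of direction can be made with $n$ masked units, when the predictions without dropout must stay the same.

The question comes from Anonymous (2026), who approximate dropout before normalization by an analytic scalar $1/T$. They show that $k$ independently masked copies of each unit give an error of order $k^{-1/2}$. For RMS normalization with a nonzero limiting covariance, their Gaussian limit excludes a faster rate. They also show that rotating the features can change the noise without changing the predictions. Their lower bound concerns copies of one fixed layer, so it leaves room for a better use of the same width.

Normalization suggests such a use. Dropping a unit whose outgoing vector is parallel to the output changes only the length. An encoder can therefore favor, for each input, the units best aligned with that input's output. Few units are well aligned, however, so this choice averages fewer masks. Which effect wins depends on the geometry of the output distribution.

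**Contributions.** Our optimality results concern a linear head, independent Bernoulli masks with fixed keep probability, and no bypass. The loss is the mean squared sine of the angle between the outputs with and without dropout, after their fixed component is removed.

First, we find the limit of $n$ times the optimal loss for every output distribution (Theorem 3). The replication rate can be beaten if and only if the distribution is carried by a set of zero 2-capacity. For normalized embeddings, the improvement also holds for the full error of the analytic scalar $1/T$.

Second, we prove matching upper and lower bounds for Ahlfors regular distributions of every dimension (Theorem 4). In the critical dimension two, we obtain the exact constant when the distribution has a continuous density.

Finally, we solve the problem asymptotically for uniform directions, including when the output dimension is proportional to the width (Theorem 5). At fixed dimension $m$, the best constant for linear encoders is $m(m-1)/(m+2)$. Nonlinear encoders lower it to $\max\{m-3,0\}$ and no further. As $m\to\infty$, replication is asymptotically optimal for these directions, with any number of copies. Appendix B contains all proofs.

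## 2 RELATED WORK

**Dropout before normalization.** We take the model, the ratio $\mathcal V$, and the scalar $1/T$ from Anonymous (2026). Our angular loss is the mean square of the "best-scalar residual" in their experiments. Their replication follows Net2Net (Chen et al., 2016). Ellmen et al. (2026) derive a closed-form scalar correction to the mean of dropout followed by LayerNorm. Neither work optimizes over all layers with the same predictions.

**Optimal dropout variance without normalization.** For squared loss, optimizing the dropout variance over factorizations gives a squared nuclear norm (Cavazza et al., 2018; Mianjy et al., 2018). Pal et al. (2020) extend this connection to arbitrary encoders before a linear head. In our notation, the optimal variance is $\rho(\operatorname{Tr}\Sigma^{1/2})^2/n$, where $\Sigma$ is the second moment of the outputs. It always has order $1/n$, and linear encoders attain it. Yao (2026) proves a related lower bound for edge dropout: approximating one affine function to accuracy $\epsilon$ with high confidence needs order $\epsilon^{-2}$ output edges at any depth. For the angular loss, we show that nonlinear encoders help and that $\Sigma$ does not determine even the rate.

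**Frames and erasures.** Tight frames are standard linear codes for erasure channels (Goyal et al., 2001; Vershynin, 2005). They supply our upper bound in high dimension. Our matching lower bound covers nonlinear encoders with unbounded coefficients.

**Population codes and quantization.** Zhang & Sejnowski (1999) showed that the Fisher information of a neural population scales as the tuning width to the power $d-2$, where $d$ is the stimulus dimension. This is the closest precedent for our critical dimension. Their calculation rescales a given tuning profile, whereas we bound the actual error over all encoders. The exponent $2/d$ is that of vector quantization (Zador, 1982), and our inverse-square activations resemble the interpolation weights of Shepard (1968).

**Potential theory and probability.** Sums of inverse powers of distances to $n$ points are studied as Riesz polarization (Borodachov et al., 2016). Our proofs adapt the weak maximum principle for potentials (Landkof, 1972), Maurey's sampling argument (Pisier, 1981), and the Fourier proof of the Kolmogorov–Rogozin inequality (Esseen, 1968).

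## 3 FROM A NORMALIZED LAYER TO AN ANGULAR CODE

**Setting.** Fix a keep probability $q\in(0,1)$. Let $\zeta_i=\beta_i/q-1$ with independent $\beta_i\sim\mathrm{Bernoulli}(q)$, so that $\zeta_i$ has mean zero and variance $\rho=(1-q)/q$. An input determines activations $u\in\mathbb R^n$ and a bypass $x$. For fixed matrices $F,P,A$ and a fixed $c\in\mathbb R^m$, with $m\ge2$, set

$$h=x+Fu,\qquad h_\zeta=h+F\operatorname{diag}(u)\zeta,\qquad \ell_\zeta=c+\frac{APh_\zeta}{r_\zeta},\qquad r_\zeta^2=\|Ph_\zeta\|^2+\varepsilon. \tag{1}$$

The projector $P$ is the identity for RMS or Euclidean normalization and the centering matrix for LayerNorm. We allow $\varepsilon\ge0$ and read $0/0$ as zero. The output without dropout is $\ell_0$, and we assume $\ell_0\ne c$. The analytic target of Anonymous (2026) is $\ell_T=c+(\ell_0-c)/T$, where $T^2=\mathbb Er_\zeta^2/r_0^2$.

**Angular error.** Let $y=APh/\|APh\|$, a point of the unit sphere $\mathbb S\subset\mathbb R^m$. Let $w_i\in\mathbb S$ be the direction of column $i$ of $APF$, chosen arbitrarily if that column vanishes. Put $g_i=u_i\|APFe_i\|/\|APh\|$. Then $\ell_\zeta-c$ is a positive multiple of

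$$Y=y+\Delta,\qquad \Delta=\sum_{i=1}^n\zeta_ig_iw_i .$$

Define $\Phi:=\mathbb E\sin^2\angle(Y,y)$, where the sine is one if $Y=0$. The distance from $a(\ell_0-c)$ to the line spanned by $Y$ is its length times this sine. Hence every nonzero scalar $a$, even one that depends on the mask, satisfies

$$\mathbb E\,\frac{\|\ell_\zeta-c-a(\ell_0-c)\|^2}{\|a(\ell_0-c)\|^2}\ \ge\ \Phi. \tag{2}$$

**Optimization problem.** An unrestricted bypass makes the problem trivial, since one can take $u=0$. Except in Section 4, we therefore assume $x=0$, which gives $\sum_ig_iw_i=y$. A bias added between dropout and normalization counts as a bypass.

Let $\mu$ be the distribution of $y$ over inputs. All layers with the same predictions and the same $c$ have the same $\mu$. A *code* of width $n$ consists of a matrix $W$ with unit columns $w_1,\dots,w_n$ and a measurable encoder $g$ such that $Wg(y)=y$ for $\mu$-almost every $y$. Taking infima over codes of width $n$, define

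$$R_n(\mu):=\inf\int\Phi\,d\mu,\qquad R_n^+(\mu):=\inf\int\mathbb E\Big\|\frac{Y}{\|Y\|}-y\Big\|^2d\mu\ \ge R_n(\mu).$$

Our bounds for general encoders hold at each $y$ for every solution of $Wg=y$. They thus also cover activations that depend on more of the input than $y$.

**Realizing a code.** The choice $F=W$, $u=g(y)$, $A=P=I_m$, $c=0$, and $\varepsilon=0$ gives a *normalized embedding*. It has $\ell_0=y$ and $\ell_\zeta=Y/\|Y\|$, so $R_n^+$ measures its full output error.

Coordinate dropout with RMSNorm and $\varepsilon>0$ also realizes the angular error of any code with bounded $g$, provided the predictions are bounded. Take $F=P=I_n$, $A=\Lambda W$, and $u=\lambda g(y)$. Then $\ell_0-c=\Lambda\lambda y/\sqrt{\lambda^2\|g\|^2+\varepsilon}$. For one large $\Lambda$, an input-dependent $\lambda>0$ reproduces each prediction exactly. All our constructions have bounded $g$.

## 4 ERROR BOUNDS AT FINITE WIDTH

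This section allows a bypass. Write $s(y,w)=\sqrt{1-\langle y,w\rangle^2}$. It equals $\|yy^\top-ww^\top\|_{\rm F}/\sqrt2$, so it is a metric on lines. The total and transverse variances of $\Delta$ are

$$\mathcal V=\rho\sum_ig_i^2,\qquad \mathcal V_\perp=\rho\sum_ig_i^2s(y,w_i)^2 .$$

Set $\kappa=\max\{3,\mathbb E\zeta_1^4/\rho^2\}$, which depends only on $q$.

**Proposition 1 (Two-sided angular bound).** *For every layer and input,*

$$\frac{\mathcal V_\perp}{(1+\sqrt{\kappa\mathcal V})^2}\ \le\ \Phi\ \le\ \frac{\mathcal V}{1+\mathcal V}.$$

Neither inequality requires the radius to concentrate. Replication by $k$ divides both variances by $k$. Its angular error therefore has exact order $1/k$ whenever $\mathcal V_\perp>0$.

To remove the encoder from the lower bound, define

$$S(y)=\sum_i\frac{\langle y,w_i\rangle^2}{s(y,w_i)^2},\qquad H(y)=\max_i\frac1{s(y,w_i)^2},\qquad b=\min\Big\{1,\Big|\sum_ig_i\langle y,w_i\rangle\Big|\Big\}.$$

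The number $b$ is the share of the signal that passes through dropout, capped at one. It equals one without a bypass.

**Theorem 2 (Lower bound for every encoder).** *If $H(y)<\infty$, then*

$$\Phi\ \ge\ \frac{\rho b^2}{\big(\sqrt{S}+\sqrt{\kappa\rho H}\big)^2}. \tag{3}$$

*If $y$ is uniform on $\mathbb S$ and $m\ge4$, then averages over inputs satisfy*

$$\mathbb E_{\rm in}\Phi\ \ge\ \frac{\rho(m-3)}{n}\cdot\frac{(\mathbb E_{\rm in}b)^2}{\big(1+C_q(\sqrt{m/n}+n^{-1/10})\big)^2}, \tag{4}$$

*where $C_q$ depends only on $q$.*

A unit contributes to $S$ the squared cotangent of its angle to the output. The mean of this quantity on the sphere is $1/(m-3)$ for $m\ge4$, and it is infinite for $m\le3$.

## 5 THE OPTIMAL CONSTANT AND THE CAPACITY CRITERION

A wide code can be described by a distribution $\nu$ of outgoing directions. For a probability measure $\nu$ on $\mathbb S$ whose support spans $\mathbb R^m$, define

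$$e_\nu(y)=\inf\Big\{\int f(w)^2s(y,w)^2d\nu(w):\ f\in L^2(\nu),\ \int f(w)\,w\,d\nu(w)=y\Big\},\qquad \mathsf D(\mu)=\inf_\nu\int e_\nu\,d\mu .$$

Whether $\mathsf D(\mu)$ vanishes is decided by the potential

$$U_\mu(y)=\int s(y,w)^{-2}\,d\mu(w)\in[1,\infty].$$

A Borel set has *zero 2-capacity* if it carries no nonzero finite measure $\lambda$ with $\int U_\lambda\,d\lambda<\infty$.

**Theorem 3 (Exact limit and capacity criterion).** *Fix $m$ and $q$. For every probability measure $\mu$ on $\mathbb S$,*

$$\lim_{n\to\infty}nR_n(\mu)=\lim_{n\to\infty}nR_n^+(\mu)=\rho\,\mathsf D(\mu). \tag{5}$$

*There are also prediction-preserving normalized embeddings of width $n$ with*

$$n\int\frac{\mathbb E\|\ell_\zeta-\ell_T\|^2}{\|\ell_T\|^2}\,d\mu\longrightarrow\rho\,\mathsf D(\mu). \tag{6}$$

*Moreover, the following are equivalent:*

1. *$\mathsf D(\mu)=0$.*
2. *$U_\mu(y)=\infty$ for $\mu$-almost every $y$.*
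3. *$\mu$ is carried by a set of zero 2-capacity.*

Sets of finite two-dimensional Hausdorff measure have zero 2-capacity (Mattila, 1995, Theorem 8.7). Thus every distribution on a compact smooth curve or surface admits root mean squared error $o(n^{-1/2})$. A distribution with a bounded density on a compact submanifold of dimension at least three has bounded potential. By (2), no layer without a bypass and no choice of scalar can then improve the rate.

### 5.1 DEPENDENCE ON THE INTRINSIC DIMENSION

Let $B(y,t)=\{w:s(y,w)\le t\}$. For $d>0$, call $\mu$ *Ahlfors $d$-regular* if there are $c_1,c_2>0$ with $c_1t^d\le\mu(B(y,t))\le c_2t^d$ for all $y$ in its support and $0<t\le1$.

**Theorem 4 (Optimal rates).** *Fix $q$ and an Ahlfors $d$-regular $\mu$. As $n\to\infty$, both $R_n(\mu)$ and $R_n^+(\mu)$ have exact order*

$$n^{-2/d}\quad(d<2),\qquad \frac1{n\log n}\quad(d=2),\qquad \frac1n\quad(d>2).$$

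*Suppose that $d=2$ and that $\mu(B(y,t))/t^2$ converges to a continuous function $\vartheta(y)$ as $t\downarrow0$, uniformly on the support. Then*

$$R_n(\mu)\sim R_n^+(\mu)\sim\frac{\rho}{n\log n}\Big(\int\vartheta^{-1/2}d\mu\Big)^2. \tag{7}$$

For $d<2$, the construction gives almost all the weight to a few well-aligned units. Much weaker units serve as reserves, and normalization amplifies them when the stronger ones are dropped. Dominant coordinates obstruct radius concentration in Anonymous (2026), but here they produce the faster rate.

For example, let $m$ be even and $y=\sqrt{2/m}\,(\cos jt,\sin jt)_{1\le j\le m/2}$, with $t$ uniform on $[0,2\pi]$. This distribution is 1-regular, so its optimal angular error has order $n^{-2}$. Its second moment is $I_m/m$, exactly as for the uniform distribution on the sphere.

## 6 HIGH-DIMENSIONAL OUTPUTS

Let $\sigma_m$ be the uniform distribution on $\mathbb S$.

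**Theorem 5 (The worst output distribution).** *Fix $q$. Every $\mu$ satisfies $\mathsf D(\mu)\le\mathsf D(\sigma_m)=\max\{m-3,0\}$. As $n\to\infty$,*

$$R_n(\sigma_2)\asymp n^{-2},\qquad R_n(\sigma_3)\sim\frac{2\rho}{n\log n},$$

*and, uniformly over $4\le m\le n$,*

$$R_n(\sigma_m)=(1+o(1))\,\frac{\rho(m-3)}{n+\rho(m-3)}. \tag{8}$$

Replicating each coordinate of $y$ into $k$ copies gives $n=km$ and $\mathcal V=\rho/k$. Proposition 1 bounds its error by $\rho/(k+\rho)$. By (8), this is optimal up to a factor tending to one as $m\to\infty$, uniformly in $k\ge1$.

When $n/m$ is bounded, the error does not vanish and a variance bound is insufficient. The squared sine saturates, so an encoder might gain by concentrating its noise in a few directions or a few masks. The proof excludes both possibilities.

At fixed $m$, replication is strictly suboptimal. The next result covers all rotations and replications of the coordinates of $y$.

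**Proposition 6 (Best linear encoder).** *Fix $m$ and $q$. Among codes for $\sigma_m$ with $g$ linear in $y$, the optimal angular error is*

$$(1+o(1))\,\frac\rho n\cdot\frac{m(m-1)}{m+2}=(1+o(1))\,\frac\rho n\Big(m-3+\frac6{m+2}\Big).$$

*Replication attains it.*

## 7 CONCLUSION

For layers without a bypass, the replication rate for angular error can be improved exactly on output distributions carried by a set of zero 2-capacity. For uniform directions in high dimension, even the leading constant of replication is optimal. The results are theoretical and concern one dropout location with a linear head. Our constructions place no limit on the cost or numerical precision of the encoder, and we do not claim that training finds them.

## REFERENCES

Anonymous. Normalization and the scalar structure of dropout. Under review at ICLR 2027, 2026.

J. J. Benedetto and M. Fickus. Finite normalized tight frames. *Advances in Computational Mathematics*, 18, 2003.

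S. V. Borodachov, D. P. Hardin, A. Reznikov, and E. B. Saff. Optimal discrete measures for Riesz potentials. arXiv:1606.04128, 2016.

J. Cavazza, P. Morerio, B. Haeffele, C. Lane, V. Murino, and R. Vidal. Dropout as a low-rank regularizer for matrix factorization. In *AISTATS*, 2018.

T. Chen, I. Goodfellow, and J. Shlens. Net2Net: Accelerating learning via knowledge transfer. In *ICLR*, 2016.

I. Ellmen, D. Errington, M. I. J. Raybould, and C. M. Deane. Correcting the Dropout-LayerNorm expectation gap improves protein structure models. arXiv:2609.32062, 2026.

C.-G. Esseen. On the concentration function of a sum of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 9, 1968.

V. K. Goyal, J. Kovačević, and J. A. Kelner. Quantized frame expansions with erasures. *Applied and Computational Harmonic Analysis*, 10, 2001.

N. S. Landkof. *Foundations of Modern Potential Theory*. Springer, 1972.

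P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

P. Mianjy, R. Arora, and R. Vidal. On the implicit bias of dropout. In *ICML*, 2018.

A. Pal, C. Lane, R. Vidal, and B. D. Haeffele. On the regularization properties of structured dropout. In *CVPR*, 2020.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

D. Shepard. A two-dimensional interpolation function for irregularly-spaced data. In *ACM National Conference*, 1968.

R. Vershynin. Frame expansions with erasures: An approach through the non-commutative operator theory. *Applied and Computational Harmonic Analysis*, 18, 2005.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

J.-H. Yao. Approximation property of dropout neural networks: Sobolev rates and confidence bounds. arXiv:2610.02253, 2026.

P. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Transactions on Information Theory*, 28, 1982.

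K. Zhang and T. J. Sejnowski. Neuronal tuning: To sharpen or broaden? *Neural Computation*, 11, 1999.

## A NOTATION GUIDE AND PROOF ROADMAP

| Symbol | Meaning |
|---|---|
| $n,\ m$ | Number of masked units and output dimension |
| $Y=y+\Delta$ | Rescaled output numerator under dropout |
| $Z$ | Projection of $\Delta$ onto $y^\perp$, with $\mathbb E\lVert Z\rVert^2=\mathcal V_\perp$ |
| $s$ | Short for $s(y,w)$ inside integrals |
| $\nu_0$ | Uniform measure on the coordinate vectors $e_1,\dots,e_m$ |
| $C$ | A constant that may change between formulas |

| Result | Lower bound | Construction |
|---|---|---|
| Theorem 3 | Points of finite potential are rarely close to a unit | Sample units and correct the sum along the axes |
| Theorem 4 | Integrate $S$ away from the units | Inverse-square activations, or a hierarchy of reserves |
| Theorem 5 | Separate large coefficients from diffuse noise | Inverse-square activations, or a tight frame |

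## B COMPLETE PROOFS

### B.1 Probability tools

For deterministic vectors $v_i$, independence gives

$$\mathbb E\Big\|\sum_i\zeta_iv_i\Big\|^4=\mathbb E\zeta_1^4\sum_i\|v_i\|^4+\rho^2\sum_{i\ne j}\big(\|v_i\|^2\|v_j\|^2+2\langle v_i,v_j\rangle^2\big)\le\kappa\Big(\rho\sum_i\|v_i\|^2\Big)^2. \tag{9}$$

If $\langle Y,y\rangle>0$, the distance from $Y/\|Y\|$ to $y$ is at most $\tan\angle(Y,y)=\|Z\|/\langle Y,y\rangle$. Hence, for $\eta\in(0,1)$,

$$\mathbb E\Big\|\frac Y{\|Y\|}-y\Big\|^2\le\frac{\mathcal V_\perp}{(1-\eta)^2}+4\,\mathbb P(\langle Y,y\rangle<1-\eta). \tag{10}$$

The next lemma is a dimension-free form of the Kolmogorov–Rogozin inequality. Its proof follows Esseen's method.

**Lemma 7 (Small balls).** *For $r>0$, $\ \mathbb P(\|\Delta\|\le r)\le C_q\big(\sum_i\min\{g_i^2/r^2,1\}\big)^{-1/2}$.*

*Proof.* Discard indices with $g_i=0$. Put $a_i=g_i/(2qr)$, $\alpha_i=\min\{a_i^2,1\}$, $\alpha=\sum_i\alpha_i$, and $c_q=2q(1-q)$. Let $\xi$ be standard Gaussian in $\mathbb R^m$ and set $\xi_i=\langle\xi,w_i\rangle$. Since $|\mathbb Ee^{\mathrm it\zeta_1}|^2=1-2c_q\sin^2(t/(2q))$,

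$$e^{-1/2}\,\mathbb P(\|\Delta\|\le r)\le\mathbb Ee^{-\|\Delta\|^2/(2r^2)}=\mathbb Ee^{\mathrm i\langle\xi,\Delta\rangle/r}\le\mathbb Ee^{-c_q\sum_i\sin^2(a_i\xi_i)}\le\sum_i\frac{\alpha_i}\alpha\,\mathbb Ee^{-c_q(\alpha/\alpha_i)\sin^2(a_i\xi_i)}.$$

The last step is convexity of the exponential. Modulo $\pi$, the Gaussian $a_i\xi_i$ has density at most $C/\sqrt{\alpha_i}$. Also $\int_0^\pi e^{-z\sin^2t}dt\le C/\sqrt z$. Each expectation on the right is therefore at most $C/\sqrt{c_q\alpha}$. Finally, $\alpha\ge\frac14\sum_i\min\{g_i^2/r^2,1\}$. □

### B.2 Proofs for Section 4

*Proof of Proposition 1.* We have $\|Z\|=\|Y\|\sin\angle(Y,y)$ and $\|Y\|\le1+\|\Delta\|$. Cauchy–Schwarz, Minkowski's inequality, and (9) give

$$\begin{aligned}\mathcal V_\perp=\mathbb E\big[\sin\angle(Y,y)\,\|Z\|\,\|Y\|\big]&\le\sqrt\Phi\,\Big(\sqrt{\mathcal V_\perp}+\big(\mathbb E\|Z\|^4\,\mathbb E\|\Delta\|^4\big)^{1/4}\Big)\\&\le\sqrt{\Phi\,\mathcal V_\perp}\,\big(1+\sqrt{\kappa\mathcal V}\big).\end{aligned}$$

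This is the lower bound. The upper bound follows from

$$1=\mathbb E\langle Y,y\rangle\le\mathbb E\big[\|Y\|\,|\cos\angle(Y,y)|\big]\le\sqrt{(1+\mathcal V)(1-\Phi)}.\qquad\square$$

*Proof of Theorem 2.* We have $\mathcal V\le H\mathcal V_\perp$, and $v\mapsto v/(1+\sqrt{\kappa Hv})^2$ is increasing. Proposition 1 therefore gives

$$\Phi\ge\frac v{(1+\sqrt{\kappa Hv})^2}\qquad\text{for every }0\le v\le\mathcal V_\perp. \tag{11}$$

By Cauchy–Schwarz, $\rho b^2\le\mathcal V_\perp S$. If $b>0$, take $v=\rho b^2/S$ and use $b\le1$ to obtain (3). The case $b=0$ is trivial.

Now write (3) as $\sqrt\rho\,b\le\sqrt\Phi(\sqrt S+\sqrt{\kappa\rho H})$ and average over inputs. Cauchy–Schwarz and Minkowski's inequality yield

$$\mathbb E_{\rm in}\Phi\ge\frac{\rho(\mathbb E_{\rm in}b)^2}{\big(\sqrt{\mathbb E_{\rm in}S}+\sqrt{\kappa\rho\,\mathbb E_{\rm in}H}\big)^2}.$$

For uniform $y$, each summand of $S$ is distributed as a ratio $\chi_1^2/\chi_{m-1}^2$ of independent variables. Its moment of order $0<a<(m-1)/2$ is

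$$\frac{\Gamma(\frac12+a)\,\Gamma(\frac{m-1}2-a)}{\Gamma(\frac12)\,\Gamma(\frac{m-1}2)}.$$

For $m\ge4$, this equals $1/(m-3)$ at $a=1$ and is at most $Cm^{-5/4}$ at $a=5/4$. Thus $\mathbb E_{\rm in}S=n/(m-3)$. Since $H-1$ is the largest summand, $\mathbb E_{\rm in}H\le1+(Cnm^{-5/4})^{4/5}$. It follows that $\mathbb E_{\rm in}H/\mathbb E_{\rm in}S\le m/n+Cn^{-1/5}$, which proves (4). □

### B.3 From profiles to finite codes

Fix $y$ and a probability measure $\nu$. We call $f\in L^2(\nu)$ a *profile*. It *represents* the vector $\int fw\,d\nu$. Its *cost* is $\tau=\int f^2s^2d\nu$ and its *residual* is $v=y-\int fw\,d\nu$. We use four facts.

**(P1) Change of measure.** If $\nu'\ge a\nu$ with $a>0$, then $f\,d\nu/d\nu'$ represents the same vector under $\nu'$. Its cost is at most $\tau/a$, because $d\nu/d\nu'\le1/a$.

**(P2) Axes.** Under $\nu_0$, the profile $f(e_j)=mz_j$ represents any $z\in\mathbb R^m$ at cost at most $m\|z\|^2$.

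**(P3) Regularized minimizers.** Suppose the support of $\nu$ spans $\mathbb R^m$. For $0<\delta\le1$, set

$$K_\delta(y)=\int\frac{ww^\top}{s^2+\delta}\,d\nu\ \succeq\ \frac12\int ww^\top d\nu\ \succ0 .$$

Among profiles representing $y$, weighted least squares shows that $\int f^2(s^2+\delta)d\nu$ has minimum $y^\top K_\delta^{-1}y$. The minimizer $w^\top K_\delta^{-1}y/(s^2+\delta)$ is continuous in $(y,w)$. The minima are uniformly bounded and decrease to $e_\nu(y)$ as $\delta\downarrow0$. In particular, $e_\nu$ is bounded and measurable.

**(P4) Inverse-square profiles.** Let $J_\delta(y)=\int\langle w,y\rangle^2/(s^2+\delta)\,d\nu$, which increases to $U_\nu(y)-1$ as $\delta\downarrow0$. When $J_\delta>0$, set

$$f(w)=\frac{\langle w,y\rangle}{J_\delta\,(s^2+\delta)}.$$

Then $\int f^2(s^2+\delta)d\nu=1/J_\delta$ and $v\perp y$. Consequently

$$\tau\le\frac1{J_\delta},\qquad \max\Big\{\sup|f|,\int f^2d\nu\Big\}\le\frac1{\delta J_\delta},\qquad \|v\|\le\int|f|\,s\,d\nu\le J_\delta^{-1/2}.$$

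**Lemma 8 (Sampling with exact predictions).** *Let $\eta\in(0,1)$ and let $f(y,w)$ be measurable. Suppose that, for $\mu$-almost every $y$, the profile $f(y,\cdot)$ satisfies $\sup|f|\le L$, $\int f^2d\nu\le L$, and $\|v\|\le\eta q/4$. For all $N,k\ge1$, some code of width $N+mk$ satisfies*

$$\int\mathbb E\Big\|\frac Y{\|Y\|}-y\Big\|^2d\mu\le\frac\rho{(1-\eta)^2}\int\Big(\frac\tau N+\frac{\|v\|^2+L/N}k\Big)d\mu+8(m+1)\exp\Big(-\frac{q^3\eta^2N}{64mL}\Big).$$

*Its encoder obeys $\|g\|^2\le L^2/N+(1+L)^2/k$.*

*Proof.* Draw $w_1,\dots,w_N$ independently from $\nu$. Set $g_i=f(y,w_i)/N$ and $\hat v=y-\sum_{i\le N}g_iw_i$. Add $k$ copies of each $e_j$, each with coefficient $\hat v_j/k$. The resulting code reproduces $y$ exactly, and the bound on $\|g\|^2$ follows from $\|\hat v\|\le1+L$. Averaging over the draw gives

$$\mathbb E\,\mathcal V_\perp\le\rho\Big(\frac\tau N+\frac{\mathbb E\|\hat v\|^2}k\Big),\qquad \mathbb E\|\hat v\|^2\le\|v\|^2+\frac LN.$$

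Consider the $m$ coordinates of $f(y,w_i)w_i$ and the variable $(\beta_i/q)f(y,w_i)\langle w_i,y\rangle$. Each has absolute value and second moment at most $L/q$. Put $a=\eta q/(4\sqrt m)$. By Bernstein's inequality, all $m+1$ sample means lie within $a$ of their expectations, except with probability at most $2(m+1)e^{-qNa^2/(4L)}$.

On this event $\|\hat v\|\le\eta q/2$, so the masked axis units contribute a vector of norm at most $\|\hat v\|/q\le\eta/2$ to $Y$. The sampled units contribute at least $1-\|v\|-a\ge1-\eta/2$ to $\langle Y,y\rangle$. Hence $\langle Y,y\rangle\ge1-\eta$.

Average (10) over the draw and over $y$. Some draw does at least as well as this average. □

### B.4 Proof of the exact limit and the capacity criterion

**Lemma 9 (Points of finite potential).** *Let $\mu$ be a finite measure, and let $E_a=\{U_\mu\le a\}$ for $a<\infty$.*

*(i) For every $w\in\mathbb S$, $\ \int_{E_a}s(y,w)^{-2}d\mu(y)\le4a$.*

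*(ii) For every $\theta>0$, $\ \mu\{U_\mu<\infty,\ H>\theta n\}\to0$ as $n\to\infty$, uniformly over $w_1,\dots,w_n$.*

*Proof.* By Fatou's lemma, $U_\mu$ is lower semicontinuous, so $E_a$ is closed. If it is nonempty, let $z\in E_a$ minimize $s(z,w)$. Then $s(y,z)\le2s(y,w)$ for $y\in E_a$. The integral in (i) is thus at most $4U_\mu(z)\le4a$.

For (ii), put $r=(\theta n)^{-1/2}$. Partition $E_a\cap\{H>\theta n\}$ into sets $Q_i\subset B(w_i,r)$. Each has diameter at most $2r$, so

$$\Big(\sum_i\mu(Q_i)\Big)^2\le n\sum_i\mu(Q_i)^2\le\frac4\theta\iint_{E_a\times E_a}\frac{\mathbf 1\{s(y,z)\le2r\}}{s(y,z)^2}\,d\mu(y)\,d\mu(z).$$

Without the indicator, the integral is at most $a\mu(E_a)$. In particular, $\{s=0\}$ is null in $E_a\times E_a$. Dominated convergence shows that the right side tends to zero, and it does not depend on the $w_i$. Now let $a\to\infty$. □

*Proof of Theorem 3.* **Upper bound.** Fix a spanning $\nu$ and $\delta,\eta\in(0,1)$. Apply Lemma 8 to the minimizer in (P3), with $k=\lceil n^{2/3}\rceil$ and $N=n-mk$. Here $v=0$ and $L$ does not depend on $n$, so

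$$\limsup_n nR_n^+\le\frac\rho{(1-\eta)^2}\int y^\top K_\delta^{-1}y\,d\mu .$$

Letting $\delta,\eta\downarrow0$ and minimizing over $\nu$ gives $\limsup nR_n^+\le\rho\mathsf D(\mu)$.

The normalized embedding of each such code has $T^2=1+\mathcal V$, with $\mathcal V=O(n^{-2/3})$ uniformly in $y$. Therefore

$$\frac{\|\ell_\zeta-\ell_T\|}{\|\ell_T\|}=\|T\ell_\zeta-y\|\le\|\ell_\zeta-y\|+O(n^{-2/3}).$$

The last term is $o(n^{-1/2})$, so a diagonal choice of $(\nu,\delta,\eta)$ proves the upper bound in (6).

**Points of infinite potential cost nothing.** Put $\nu_*=(\mu+\nu_0)/2$ and suppose $U_\mu(y)=\infty$. Take the profile (P4) under $\mu$, and represent its residual by (P2). Transfer both profiles to $\nu_*$ by (P1) and add them. The sum represents $y$ at cost at most $4(1+m)/J_\delta$, which tends to zero as $\delta\downarrow0$. Hence

$$e_{\nu_*}(y)=0\qquad\text{whenever }U_\mu(y)=\infty. \tag{12}$$

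**Lower bound.** Take any code of width $n$, and let $\nu_n$ be the empirical distribution of its columns. Fix $\eta,\theta\in(0,1)$. Write $\bar e=e_{\bar\nu}$ for $\bar\nu=(1-\eta)\nu_n+\eta\nu_*$. By (P1), (P2), and (12),

$$\bar e\le2m/\eta,\qquad \bar e=0\text{ on }\{U_\mu=\infty\},\qquad \int\bar e\,d\mu\ge\mathsf D(\mu).$$

The values $ng_i$, averaged over repeated columns, define a profile under $\nu_n$. It represents $y$ at cost at most $n\mathcal V_\perp/\rho$. By (P1), $\mathcal V_\perp\ge\rho(1-\eta)\bar e/n$. On $\{H\le\theta n\}$, inequality (11) now gives

$$n\Phi\ge\frac{\rho(1-\eta)\,\bar e}{\big(1+\sqrt{2\kappa\rho m\theta/\eta}\big)^2}.$$

Lemma 9(ii) and the three properties of $\bar e$ imply $\int_{H\le\theta n}\bar e\,d\mu\ge\mathsf D(\mu)-o(1)$, uniformly over codes. Let $n\to\infty$, then $\theta\downarrow0$, then $\eta\downarrow0$. This proves (5). Together with (2), it also completes (6).

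**Equivalence of 1 and 2.** Condition 2 implies condition 1 by (12). If condition 2 fails, choose $a$ with $\mu(E_a)>0$. For every $\nu$, Lemma 9(i) gives $\int_{E_a}U_\nu\,d\mu\le4a$. If $U_\nu(y)<\infty$, any profile representing $y$ satisfies

$$1=\Big(\int f\langle w,y\rangle d\nu\Big)^2\le\tau\,U_\nu(y).$$

Thus $e_\nu\ge1/U_\nu$, and Cauchy–Schwarz yields $\mathsf D(\mu)\ge\mu(E_a)^2/(4a)>0$.

**Equivalence of 2 and 3.** This is classical, and we include the argument. If $\mu(E_a)>0$, the restriction of $\mu$ to $E_a$ has finite energy and is carried by every set that carries $\mu$. Hence 3 implies 2.

For the converse, it suffices to show that $\{U_\mu=\infty\}$ has zero 2-capacity. Suppose it carries a nonzero $\lambda$ of finite energy. For large $a$, the restriction $\lambda'$ of $\lambda$ to $\{U_\lambda\le a\}$ is nonzero. Lemma 9(i) gives $U_{\lambda'}\le4a$ everywhere. Then $\infty=\int U_\mu\,d\lambda'=\int U_{\lambda'}\,d\mu\le4a$, a contradiction. □

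### B.5 Proof of the optimal rates

*Proof of Theorem 4.* Constants may depend on $\mu$, $m$, and $q$. A ball that meets the support lies in a ball of twice the radius centered on the support. Thus $\mu(B(w,t))\le C_1t^d$ for all $w\in\mathbb S$ and $t>0$. For every finite measure $\lambda$, the identity $s^{-2}=1+2\int_s^1t^{-3}dt$ gives

$$\int_{s(y,w)>r}s(y,w)^{-2}d\lambda(y)\le\lambda(\mathbb S)+2\int_r^1\lambda(B(w,t))\,t^{-3}dt. \tag{13}$$

For $d>2$, this shows that $U_\mu$ is bounded, and Theorem 3 gives the claim.

**Lower bounds for $d\le2$.** Given a code, let $\mathcal G=\{y:\min_is(y,w_i)>r\}$. Then $\mu(\mathcal G)\ge1-C_1nr^d$ and $H\le r^{-2}$ on $\mathcal G$. For a positive bounded weight $\omega$, (3) and Cauchy–Schwarz give

$$\int\Phi\,d\mu\ge\frac{\rho\big(\int_{\mathcal G}\sqrt\omega\,d\mu\big)^2}{\int_{\mathcal G}\big(\sqrt S+\sqrt{\kappa\rho}/r\big)^2\omega\,d\mu}. \tag{14}$$

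First take $\omega=1$. If $d<2$, choose $r=(2C_1n)^{-1/d}$. Then $\mu(\mathcal G)\ge1/2$, and (13) gives $\int_{\mathcal G}S\,d\mu\le Cnr^{d-2}\le Cr^{-2}$. The right side of (14) is at least a constant times $r^2\asymp n^{-2/d}$.

If $d=2$, choose $r^{-2}=n\sqrt{\log n}$. Then $\mu(\mathcal G)\to1$ and $\int_{\mathcal G}S\,d\mu\le Cn\log n$. This gives the order $1/(n\log n)$.

For the constant in (7), keep this $r$ and take $\omega=1/\vartheta$ and $\lambda=\omega\mu$. Note that $c_1\le\vartheta\le c_2$. By uniform continuity, $\lambda(B(z,t))/t^2\to1$ uniformly for $z$ in the support. Let $w$ have distance $t_0$ from the support, and fix $\eta>0$. Then $\lambda(B(w,t))=0$ for $t<t_0$. Moving the center to the support gives

$$\lambda(B(w,t))\le(1+\eta)(t+t_0)^2\qquad\text{for }t_0\le t\le t_\eta,$$

where $t_\eta>0$ does not depend on $w$. Hence (13) is at most $2(1+\eta)\log(1/r)+C_\eta$, and $\int_{\mathcal G}S\,d\lambda\le(1+o(1))n\log n$. Since $r^{-2}=o(n\log n)$, Minkowski's inequality gives the same bound for the denominator of (14). This proves the lower bound in (7).

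**Upper bound for $d=2$.** In general take $\nu=\mu$. For (7), take $\nu=\vartheta^{-1/2}\mu/\Theta$, where $\Theta=\int\vartheta^{-1/2}d\mu$. Use (P4) with $\delta=(\log n)^2/n$. Fubini's theorem gives

$$J_\delta(y)=\int_0^1\nu(B(y,t))\frac{2(1+\delta)t}{(t^2+\delta)^2}dt,\qquad\text{while}\qquad\int_0^1\frac{2t^3\,dt}{(t^2+\delta)^2}=\log\frac1\delta+O(1).$$

So $J_\delta\asymp\log n$ uniformly on the support. Under the hypothesis of (7), $\nu(B(y,t))/t^2\to\sqrt{\vartheta(y)}/\Theta$, and therefore $J_\delta(y)\sim\sqrt{\vartheta(y)}\log n/\Theta$, again uniformly.

Regularity gives $\int s^{-1}d\nu\le C$. The residual thus satisfies $\|v\|\le J_\delta^{-1}\int s^{-1}d\nu\le C/\log n$. We may take $L=Cn/(\log n)^3$. Apply Lemma 8 with $k=\lceil n/\sqrt{\log n}\rceil$ and $N=n-mk$. The term divided by $k$ is $O(n^{-1}(\log n)^{-3/2})$, and the exponential term is smaller than every power of $1/n$. For each fixed $\eta$,

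$$R_n^+\le\frac{\rho\,(1+o(1))}{(1-\eta)^2\,n}\int J_\delta^{-1}d\mu .$$

The integral is $O(1/\log n)$. Under the hypothesis of (7), it is asymptotic to $\Theta^2/\log n$. Letting $\eta\downarrow0$ completes this case.

**Upper bound for $d<2$.** We first build a code at one scale $t\le1/2$. A maximal $t$-separated subset of the support has at most $Ct^{-d}$ points. For each such point $z$, choose an orthonormal basis $z_1,\dots,z_{m-1}$ of $z^\perp$. Use the directions of the vectors $z\pm2\sqrt m\,t\,z_l$, each repeated $k$ times, where $k$ is fixed with $(1-q)^k\le1/8$.

Given $y$ in the support, select the first net point with $s(y,z)\le t$. We may assume $\langle y,z\rangle>0$, since otherwise we encode $-y$ and reverse all signs. Then $y/\langle y,z\rangle=z+a$ with $a\perp z$ and $\|a\|\le2t$. The coordinates of $a$ have absolute sum at most $2\sqrt m\,t$. Hence $y$ is a nonnegative combination of the directions attached to $z$. Split each coefficient equally among its copies, and give all other units coefficient zero.

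Every nonzero masked sum is a positive multiple of $z+a'$, where $a'\perp z$ and $\|a'\|\le2\sqrt m\,t$. Its direction is therefore within $4\sqrt m\,t$ of $y$. The sum vanishes only if every active unit is dropped, which has probability at most $1/8$.

Now join the codes at scales $t_j=2^{j-N}$, for $0\le j<N$. Multiply the coefficients at level $j$ by $\alpha^j/\sum_{i<N}\alpha^i$, where $\alpha>0$. The result reproduces $y$ exactly and has width at most $Ct_0^{-d}$. For each $y$ and each mask, as $\alpha\downarrow0$, the direction of $Y$ converges to that of the first level whose masked sum is nonzero. The levels have independent masks, so bounded convergence gives

$$\lim_{\alpha\downarrow0}\int\mathbb E\Big\|\frac Y{\|Y\|}-y\Big\|^2d\mu\le\sum_{j<N}8^{-j}\,16m\,4^jt_0^2+8^{-N}\le(32m+1)\,t_0^2.$$

Choose the largest $N$ with $Ct_0^{-d}\le n$, and pad the code with inactive units. Then $R_n^+\le Cn^{-2/d}$. □

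### B.6 Proofs for uniform directions

We treat proportional widths first. Here $O_{\mathbb P}$ and $o_{\mathbb P}$ refer to the masks.

**Lemma 10 (Proportional width).** *If $m\to\infty$ with $1\le n/m\le C$, then $R_n(\sigma_m)\ge\rho/(\rho+n/m)-o(1)$.*

*Proof.* Fix any sequence of matrices $W$ with unit columns. Put $k=\lceil\sqrt m\rceil$ and $\eta=m^{-1/5}$. Let $\Pi$ project onto the eigenspaces of $WW^\top$ with eigenvalues at most $m^{1/4}$. Since $\operatorname{Tr}WW^\top=n$,

$$\|\Pi W\|_{\rm op}\le m^{1/8},\qquad \operatorname{rank}(I-\Pi)\le nm^{-1/4}.$$

Define $\widetilde S(y)=\sum_i\langle\Pi w_i,y\rangle^2/\|\Pi w_i\|^2$, omitting terms with $\Pi w_i=0$. Its mean under $\sigma_m$ is at most $n/m$.

**Typical outputs.** Let $\mathcal G$ be the set of $y$ with the following two properties:

- (a) $\|(I-\Pi)y\|^2\le\eta$.
- (b) For every set $\mathcal I$ of $k$ indices, the projection of $y$ onto $\operatorname{span}\{w_i,\Pi w_i:i\in\mathcal I\}$ has norm at most $\eta$.

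By Markov's inequality, (a) fails with probability $O(m^{-1/20})$. Each norm in (b) is a 1-Lipschitz function of $y$ with mean at most $\sqrt{2k/m}=o(\eta)$. Such a function exceeds its mean by $t$ with probability at most $2e^{-c_0mt^2}$, for an absolute $c_0>0$ (Vershynin, 2018, Theorem 5.1.4). Thus (b) fails with probability at most $2n^ke^{-c_0m^{3/5}/4}\to0$. Hence $\sigma_m(\mathcal G)\to1$.

We claim that, uniformly over $y\in\mathcal G$ and solutions of $Wg=y$,

$$\Phi\ge\frac\rho{\rho+\widetilde S(y)}-o(1). \tag{15}$$

Integrating (15) and applying Jensen's inequality proves the lemma.

**Separating the large coefficients.** Take any sequence of such pairs $(y,g)$. Let $\mathcal I$ index the $k$ largest values of $|g_i|$, and let $t$ be the smallest of these values. Set

$$\Gamma^2=\sum_i\min\{g_i^2,t^2\}=kt^2+\sum_{i\notin\mathcal I}g_i^2 .$$

Split $\Delta=\Delta_{\mathcal I}+\Delta'$ according to whether $i\in\mathcal I$. Property (b) gives $|\langle\Delta_{\mathcal I},y\rangle|\le\eta(\|\Delta\|+\|\Delta'\|)$ and $|\langle w_i,y\rangle|\le\eta$ for all $i$. Also $\mathbb E\|\Delta'\|^2\le\rho\Gamma^2$ and $\mathbb E\langle\Delta',y\rangle^2\le\rho\eta^2\Gamma^2$. Therefore

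$$|\langle\Delta,y\rangle|\le\eta\|\Delta\|+O_{\mathbb P}(\eta\Gamma). \tag{16}$$

By passing to subsequences, it suffices to prove (15) when $\Gamma\to\infty$ and when $\Gamma$ is bounded.

**The case $\Gamma\to\infty$.** Put $r=\max\{t,\sqrt\Gamma,\sqrt\eta\,\Gamma\}$. Then $r\to\infty$ and $\eta\Gamma=o(r)$. Since $t\le\Gamma/\sqrt k$, we also have $r=o(\Gamma)$. As $r\ge t$, Lemma 7 gives $\mathbb P(\|\Delta\|\le r)\le C_qr/\Gamma\to0$.

By (16), $|\langle Y,y\rangle|=o_{\mathbb P}(\|\Delta\|)$, while $\|Y\|\ge\|\Delta\|-1$. Thus $\Phi\to1$, which implies (15).

**The case of bounded $\Gamma$.** We first show that the small coefficients carry almost all the signal. Put $y'=\sum_{i\notin\mathcal I}g_i\Pi w_i$, so that $\|y'\|\le m^{1/8}\Gamma$. The vector $\Pi y-y'$ lies in the span in (b). Hence

$$|\langle\Pi y-y',y\rangle|\le\eta(1+m^{1/8}\Gamma)\to0 .$$

With (a), this gives $\langle y',y\rangle\to1$. Set $\tau=\sum_{i\notin\mathcal I}g_i^2\|\Pi w_i\|^2$. Cauchy–Schwarz yields

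$$\tau\,\widetilde S(y)\ge\langle y',y\rangle^2=1-o(1). \tag{17}$$

Next we show that the large coefficients cannot cancel the resulting noise. Write $\Pi\Delta'=M\zeta'$, where $M$ has columns $g_i\Pi w_i$ and $\zeta'$ collects the masks, both for $i\notin\mathcal I$. Then $\|M\|_{\rm F}^2=\tau\le\Gamma^2$ and $\|M\|_{\rm op}^2\le m^{1/4}\Gamma^2/k\to0$. Expanding the quadratic form gives

$$\operatorname{Var}\|M\zeta'\|^2\le\kappa\rho^2\|M^\top M\|_{\rm F}^2\le\kappa\rho^2\|M\|_{\rm op}^2\,\tau\to0 .$$

Let $z$ be the direction of $\Pi\Delta_{\mathcal I}$, or $e_1$ if that vector vanishes. It is independent of $\zeta'$, so $\mathbb E\langle M\zeta',z\rangle^2\le\rho\|M\|_{\rm op}^2\to0$. Projecting $\Pi\Delta$ onto $z^\perp$ gives

$$\|\Delta\|^2\ge\|M\zeta'\|^2-\langle M\zeta',z\rangle^2=\rho\tau-o_{\mathbb P}(1).$$

Finally, (16) gives $\langle\Delta,y\rangle=o_{\mathbb P}(1+\|\Delta\|)$. Therefore

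$$\cos^2\angle(Y,y)=\frac{(1+\langle\Delta,y\rangle)^2}{1+2\langle\Delta,y\rangle+\|\Delta\|^2}=\frac1{1+\|\Delta\|^2}+o_{\mathbb P}(1)\le\frac1{1+\rho\tau}+o_{\mathbb P}(1).$$

The squared cosine is bounded, so $\Phi\ge\rho\tau/(1+\rho\tau)-o(1)$. Together with (17), this proves (15). □

*Proof of Theorem 5.* Use (P4) with $\nu=\sigma_m$. The residual vanishes by the symmetry $w\mapsto2\langle w,y\rangle y-w$. Moreover, $J_\delta$ increases to $1/(m-3)$ if $m\ge4$ and to infinity if $m\le3$. Thus $e_{\sigma_m}(y)\le\max\{m-3,0\}$ for every $y$, which bounds $\mathsf D(\mu)$ for every $\mu$. Equality for $\sigma_m$ follows from (4) and (5) when $m\ge4$, and from nonnegativity otherwise.

The measure $\sigma_2$ is 1-regular. For $m=3$, we have $\sigma_3(B(y,t))=1-\sqrt{1-t^2}$, so $\vartheta=1/2$. Theorem 4 gives both stated rates.

For every $n\ge m$, there is a matrix $W$ with unit columns and $WW^\top=(n/m)I_m$ (Benedetto & Fickus, 2003). The encoder $g=(m/n)W^\top y$ has $\mathcal V=\rho m/n$. Proposition 1 gives

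$$R_n(\sigma_m)\le\frac{\rho m}{n+\rho m}. \tag{18}$$

Every sequence with $4\le m\le n$ and $n\to\infty$ has a subsequence of one of three kinds:

- If $m$ is constant, (8) follows from (5) and $\mathsf D(\sigma_m)=m-3$.
- If $m\to\infty$ and $m/n\to0$, it follows from (4) and (18).
- If $m/n$ has a positive limit, it follows from Lemma 10 and (18).

This proves (8) uniformly. □

*Proof of Proposition 6.* Write $g_i=\langle a_i,y\rangle$ and $\alpha^2=\sum_i\|a_i\|^2$. Exact prediction means $\sum_iw_ia_i^\top=I_m$. Taking traces and applying Cauchy–Schwarz gives $\alpha^2\ge m^2/n$. We have $\mathcal V\le\rho\alpha^2$ at every $y$. The fourth moments of the sphere give

$$\int\mathcal V_\perp\,d\sigma_m=\rho\sum_i\frac{(m+1)\|a_i\|^2-2\langle a_i,w_i\rangle^2}{m(m+2)}\ge\frac{\rho(m-1)}{m(m+2)}\,\alpha^2.$$

By Proposition 1 and monotonicity in $\alpha$,

$$\int\Phi\,d\sigma_m\ge\frac{\rho(m-1)}{m(m+2)}\cdot\frac{\alpha^2}{(1+\sqrt{\kappa\rho}\,\alpha)^2}\ge\frac{m(m-1)}{m+2}\cdot\frac\rho{(\sqrt n+m\sqrt{\kappa\rho})^2}.$$

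For the upper bound, use $k=\lfloor n/m\rfloor$ copies of each $e_j$ with coefficient $y_j/k$. Then $\mathcal V_\perp=\rho(1-\sum_jy_j^4)/k$, whose mean is $\rho(m-1)/((m+2)k)$. Hoeffding's inequality gives $\mathbb P(\langle Y,y\rangle<1-\eta)\le e^{-2q^2\eta^2k}$. Apply (10), let $n\to\infty$, and then let $\eta\downarrow0$. □
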